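# Sharp Degree-Sequence Guarantees for Optimal Pinning Control of Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The annealed approximation predicts the effectiveness of pinning control from node degrees alone. We determine what the degrees guarantee when the wiring is arbitrary. For every simple undirected network without isolated nodes and every $t\ge0$, some set of at most $\sum_v\min\{1,(t+1)/d_v\}$ driver nodes raises the smallest grounded Laplacian eigenvalue above $t$. On $N$ nodes with minimum degree $\delta$, at most $(t+1)N/(\delta+1)$ drivers suffice, and this is best possible for every integer $t<\delta$. In particular, the optimum of a regular network always exceeds its annealed prediction minus one. For suitable replications of any degree sequence, we locate the worst and best optimal eigenvalues within an additive error of one. The annealed optimum is within a factor of two of our best-case bound, but can exceed the worst case by any factor. The first bound is attained, up to one extra node, by a procedure using polynomially many exact matrix computations. The method also gives a spectral strengthening of the Alon–Kahn–Seymour theorem under a minimum-degree condition.

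**Index Terms.** Network synchronization, pinning control, grounded Laplacian, degree sequence, annealed approximation, extremal networks.

## I. Introduction

Coupled dynamical systems can be steered to a common trajectory by applying feedback at a subset of their nodes [1], [2]. Under standard assumptions, such pinning control succeeds once the smallest eigenvalue of the grounded Laplacian exceeds a threshold set by the node dynamics and the coupling strength [3]. Maximizing this eigenvalue under a budget is NP-hard [4], so it is useful to know how many drivers suffice in terms of simple network statistics.

Existing estimates use cuts, eigenvectors or a random network model [3], [5]. The elementary lower bound in [3] is the least number of pinned neighbors of a free node. It vanishes unless the drivers form a dominating set, which can require about $N\ln\delta/\delta$ nodes at large minimum degree $\delta$ [6]. Liu, Fan, Pan and Lü [7] replace the network by its annealed version, in which only the degrees remain. They propose pinning whole low-degree layers together with the largest hubs, and they leave networks with clustering, communities or degree correlations as an open direction.

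Here we establish how far a theory based on degrees can be extended in that direction. We prove a lower bound on the optimal eigenvalue that holds for every undirected wiring, and we construct networks showing that it cannot be improved by more than an additive constant. In terms of the minimum degree, the resulting driver count is exact at integer thresholds. For example, $2N/(\delta+1)$ drivers always give an eigenvalue above $1$, with no logarithmic factor.

Two earlier lines of work come closest. The first concerns principal submatrices. Lovász's decomposition theorem [8] reaches the annealed value on regular networks when the free fraction is $1/2,1/3,\dots$; see [9] for nonnegative matrices. Interlacing bounds [10] cover other fractions but lose a square-root term. On disjoint cliques of degree $d$ with pinned fraction $p\ge1/(d+1)$, [10, Theorem 1.7] gives $(\sqrt{pd}-\sqrt{1-p})^2$. We obtain $pd-(1-p)$ on every $d$-regular network.

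The second line concerns degree-sequence bounds for independent sets [11], [12], degenerate subgraphs [13], linear forests [14] and contagious sets [15], [16]. Our bounds have the same form, but their conclusion is an eigenvalue inequality. The proof uses a continuous relaxation in the spirit of Motzkin and Straus [17], a resolvent barrier in the spirit of Batson, Spielman and Srivastava [18], and moves along a kernel as in Beck and Fiala [19]. The main new step is that a maximizer of the relaxation leaves a positive semidefinite residual problem, which can be rounded at the cost of its trace.

Section II states the results and proves the guarantees. Section III constructs the extremal networks. Sections IV and V discuss consequences and remaining questions.

## II. Theoretical Results

### A. Preliminaries and Problem Formulation

#### 1) Pinning on a fixed network

A *network* $G$ is a finite simple undirected graph without isolated nodes. It need not be connected. Let $V$ be its node set, $N=|V|$, $d_v$ its degrees and $\delta=\min_v d_v$. Its Laplacian is $L=D-A$, where $D=\operatorname{diag}(d_v)$ and $A$ is the adjacency matrix.

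We write $M_S$ for a principal submatrix and $M_{ST}$ for a block. The symbols $\preceq$ and $\prec$ denote the semidefinite order, while *nonnegative* always means entrywise nonnegative. The spectral radius is denoted by $\rho$.

For a pinning set $P$ with free set $F=V\setminus P$, let $\lambda(P)$ be the smallest eigenvalue of $L_F$, with $\lambda(V)=\infty$. The synchronization criterion of [3, Theorem 2] has the form $\lambda(P)>t$. By interlacing, adding drivers never decreases $\lambda(P)$. For a budget $c$, put
$$\lambda^*(G,c)=\max_{|P|=c}\lambda(P).$$

Let $\operatorname{vol}(P)=\sum_{v\in P}d_v$, and let $e_P(v)$ count the pinned neighbors of $v$. For $F\neq\emptyset$, the following bounds are known [3], [5]:
$$\min_{v\in F}e_P(v)\le\lambda(P)\le\sigma(P):=\min\Big\{\min_{v\in F}d_v,\ \frac{\operatorname{vol}(P)}{|F|}\Big\}.\tag{1}$$
The lower bound holds because $L_F$ is the Laplacian of $G[F]$ plus $\operatorname{diag}(e_P(v))$. The upper bound follows by testing coordinate vectors and the all-ones vector.

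#### 2) Quantities determined by the degrees

Fix $1\le c<N$. The annealed approximation replaces $A_{uv}$ by $d_ud_v/\operatorname{vol}(V)$. By [7, Lemma 1], the smallest grounded eigenvalue then becomes the unique root $\ell\in(0,\min_F d_v)$ of
$$\sum_{v\in F}\frac{\ell\,d_v}{d_v-\ell}=\operatorname{vol}(P).\tag{2}$$
Let $\lambda_{\rm ann}$ be the maximum of this root over $|P|=c$. Equation (2) is the only result of [7] that we use.

Define two further numbers $\sigma$ and $\tau$ by
$$\sigma=\max_{|P|=c}\sigma(P),\qquad \sum_{v\in V}\min\Big\{1,\frac{\tau}{d_v}\Big\}=c.\tag{3}$$
The second equation has a unique solution, which lies in $(0,\max_v d_v)$.

### B. Universal Guarantees and Their Sharpness

**Theorem 1 (Degree-sequence guarantee).** *For every network and every real $t\ge0$, there is a pinning set $P$ with*
$$\lambda(P)>t\qquad\text{and}\qquad |P|\le\sum_{v\in V}\min\Big\{1,\frac{t+1}{d_v}\Big\}.$$

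For integer $t$, a disjoint union of cliques needs $\sum_v\min\{1,(t+1)/(d_v+1)\}$ drivers (Lemma 5). Only the shift from $d_v$ to $d_v+1$ separates the two bounds. In terms of the minimum degree, this gap closes.

**Theorem 2 (Exact minimum-degree guarantee).** *For every network and every real $t\ge0$, there is a pinning set $P$ with*
$$\lambda(P)>t\qquad\text{and}\qquad |P|\le\frac{(t+1)N}{\delta+1}.$$
*If $t<\delta$ is an integer, a disjoint union of copies of $K_{\delta+1}$ needs exactly this many drivers.*

The next theorem describes the range of the optimum over all wirings. The *$r$-fold replication* of a degree sequence and a budget repeats each degree $r$ times and multiplies the budget by $r$.

**Theorem 3 (Worst and best wirings).** *Fix the degree sequence of a network and a budget $1\le c<N$.*

1. *Every network with these degrees satisfies $\tau-1<\lambda^*(G,c)\le\sigma$.*
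2. *The annealed optimum satisfies $\sigma/2\le\lambda_{\rm ann}\le\sigma$.*
3. *Replication changes neither $\tau$ nor $\sigma$. For infinitely many $r$, the $r$-fold replication is realized by a network with $\lambda^*\le\lceil\tau\rceil$ and by a network with $\lambda^*\ge\lfloor\sigma\rfloor$. If $\delta\ge2$, it is also realized by a connected network with $\lambda^*\le\lceil\tau\rceil+1$.*

Both guarantees come from the following matrix theorem. Matrix inequalities on the empty index set are regarded as true.

**Theorem 4 (Principal submatrices).** *Let $A$ be a symmetric matrix with zero diagonal and entries in $[0,1]$. Suppose that $A\preceq\operatorname{diag}(a_v)$, where all $a_v>0$.*

1. *If $0<s_v\le a_v$ for all $v$, there is an index set $F$ with $A_F\prec\operatorname{diag}(s_v)_F$ and $|F|\ge\sum_v(s_v-1)/a_v$.*
2. *If $0<k\le\min_v a_v$, there is an index set $F$ with $A_F\prec kI$ and $|F|\ge\sum_v k/(a_v+1)$.*

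Taking $a_v=d_v$ or $a_v=\rho(A)$ in part 2 gives a graph-theoretic statement.

**Corollary 1.** *For real $0<k\le\delta$, every network has an induced subgraph of spectral radius less than $k$ on at least $\sum_v k/(d_v+1)$ nodes. For $0<k\le\rho(A)$, it has such a subgraph on at least $kN/(\rho(A)+1)$ nodes.*

For integer $k$, a graph of spectral radius less than $k$ is $(k-1)$-degenerate, because each of its subgraphs has average degree less than $k$. Alon, Kahn and Seymour [13] obtain a $(k-1)$-degenerate induced subgraph on $\sum_v\min\{1,k/(d_v+1)\}$ nodes. Corollary 1 therefore strengthens their theorem whenever $\delta\ge k$.

The case $k=1$ recovers the Caro–Wei bound [11], [12] and the independence bound implied by Wilf's theorem [20]. The case $k=2$ of the first statement also follows from Joret and Petit [14]. Some degree condition is necessary: for $k=2$, the count in [13] would force the whole of $K_{1,4}$, whose spectral radius is $2$.

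Section II-C proves Theorem 4 and deduces the guarantees in Theorems 1 and 2. The sharpness statements and Theorem 3 are proved in Section III.

### C. Properties of the Fractional Problem

#### 1) Relaxation and residual matrix

A *system* $(B,z)$ consists of a symmetric nonnegative matrix $B$ and a positive vector $z$. Put $Z=\operatorname{diag}(z)$. An index set $F$ is *admissible* if $Z_F-B_F\succ0$.

For $x$ in the box $0\le x_v\le1/z_v$, put
$$X=\operatorname{diag}(x),\qquad T=X^{1/2}BX^{1/2},\qquad \operatorname{val}(x)=\sum_v(z_v-B_{vv})x_v.$$
We call $x$ *feasible* if $T\preceq I$, and *strictly feasible* if $T\prec I$. By the Perron–Frobenius theorem, these conditions mean $\rho(BX)\le1$ and $\rho(BX)<1$. Equivalently, $X^{-1}-B$ is positive semidefinite, or positive definite, on the support of $x$. The endpoints $x_v=0$ and $x_v=1/z_v$ represent a pinned node and a free node.

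For strictly feasible $x$, define
$$C=\{v:x_v=1/z_v\},\qquad U=\{v:0<x_v<1/z_v\}.$$
The set $C$ is admissible, and $\Gamma=(Z_C-B_C)^{-1}$ is nonnegative by its Neumann series. Put
$$\widehat B=B_U+B_{UC}\Gamma B_{CU},\qquad \nu=\sum_{u\in U}x_u\,(B_{UC}\Gamma B_{CU})_{uu}.\tag{4}$$
We call $\widehat B$ the *residual matrix*. The Schur complement $X_U^{-1}-\widehat B$ is positive definite.

We also use the convergent series
$$y=\sum_{j\ge0}(BX)^j\mathbf 1,\qquad R=\sum_{j\ge0}(BX)^jB,\qquad J=\sum_{j\ge0}X(BX)^j.$$
Here $y\ge\mathbf 1$, the matrices $R$ and $J$ are symmetric and nonnegative, and $J=X+XRX$. On $C\cup U$, the matrix $J$ is the inverse of $X^{-1}-B$. Block inversion gives
$$(X_U^{-1}-\widehat B)^{-1}=X_U+X_UR_UX_U.\tag{5}$$

**Lemma 1.** *Let $x^0$ be feasible, let $w$ be a real vector, and let $\varepsilon>0$. There is a strictly feasible $x$ with $w^\top x\ge w^\top x^0-\varepsilon$ and $\widehat B\succeq0$. If all entries of $w$ are equal, $x$ can be chosen so that also*
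$$\Gamma B_{CU}x_U\le x_C\quad\text{entrywise}.\tag{6}$$

*Proof.* Let $\xi_v=\sqrt{x_v}$. On the whole box, define
$$\Phi(x)=\sum_{j\ge0}\mathbf 1^\top X(BX)^j\mathbf 1=\sum_{j\ge0}\xi^\top T^j\xi\in[0,\infty].$$
This is a sum of nonnegative continuous functions, so it is lower semicontinuous. It is finite when $\rho(T)<1$. If $\rho(T)\ge1$, a nonnegative Perron vector of $T$ is supported where $x>0$. Thus $\xi$ dominates a positive multiple of that vector, and the series diverges.

Near a strictly feasible point, $\Phi=\mathbf 1^\top X(I-BX)^{-1}\mathbf 1$ is smooth. Differentiate in a direction $h$, and put $H=\operatorname{diag}(h)$. Then $y'=RHy$ and $R'=RHR$. Using $\Phi=\mathbf 1^\top Xy$ and $y=\mathbf 1+RX\mathbf 1$, we obtain
$$\Phi'=y^\top Hy,\qquad \Phi''=2y^\top HRHy,\qquad \Phi'''=6y^\top HRHRHy.\tag{7}$$

Put $g(x)=w^\top x-\eta\Phi(x)$. Choose $\theta<1$ close to $1$, and then $\eta>0$ small, so that $g(\theta x^0)\ge w^\top x^0-\varepsilon$. By upper semicontinuity, $g$ has a maximizer $x$ on the box. This point is strictly feasible, and $w^\top x\ge g(x)\ge w^\top x^0-\varepsilon$.

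The coordinates in $U$ are interior, so $\Phi''\ge0$ for every direction supported on $U$. Since $y>0$, equation (7) gives $R_U\succeq0$. By (5),
$$(X_U^{-1}-\widehat B)^{-1}\succeq X_U.$$
Inverting this inequality yields $\widehat B\succeq0$.

Now suppose that $w$ is constant. If $U=\emptyset$, then (6) is trivial. Otherwise, the first-order conditions are $\eta y_u^2=w_u$ on $U$ and $\eta y_v^2\le w_v$ on $C$. Hence $y$ equals a constant $y_*>0$ on $U$ and is at most $y_*$ on $C$. Put $f=Xy$. The rows in $C$ of $y=\mathbf 1+Bf$ read
$$(Z_C-B_C)f_C=\mathbf 1+y_*B_{CU}x_U.$$
Since $\Gamma$ is nonnegative, $y_*\Gamma B_{CU}x_U\le f_C\le y_*x_C$. This is (6). ∎

#### 2) Rounding a positive semidefinite system

**Lemma 2.** *If $(B,z)$ is a system with $B\succeq0$ and $x$ is feasible, there is an admissible set $F$ with $|F|\ge\operatorname{val}(x)$.*

*Proof.* We use induction on the number of indices, the empty system being trivial. Put $s_v=z_v-B_{vv}$.

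*Case 1: some $v$ has $x_v=0$ or $s_v\le0$.* Delete $v$. The hypotheses persist and the value does not decrease.

In the remaining cases, all $x_v$ and $s_v$ are positive.

*Case 2: some $v$ has $x_v=1/z_v$.* Let $W$ be the set of other indices and $b=(B_{uv})_{u\in W}$. The matrix
$$B'=B_W+bb^\top/s_v$$
is nonnegative and positive semidefinite. Both $X^{-1}-B$ and $Z-B$ have diagonal entry $s_v$ at $v$. Their Schur complements show that $x_W$ is feasible for $(B',z_W)$, and that adding $v$ to an admissible set of that system gives an admissible set of $(B,z)$. By induction, there is an admissible set of size at least
$$1+\sum_{u\in W}s_ux_u-\frac1{s_v}\sum_{u\in W}b_u^2x_u.\tag{8}$$

Since $0\preceq T\preceq I$, we have $(T^2)_{vv}\le T_{vv}$. Dividing by $x_v$ gives
$$\sum_{u\in W}b_u^2x_u\le B_{vv}(1-B_{vv}x_v)=B_{vv}s_vx_v.$$
As $1-B_{vv}x_v=s_vx_v$, expression (8) is at least $\operatorname{val}(x)$.

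*Case 3: $0<x_v<1/z_v$ for all $v$.* If $B$ splits into two or more diagonal blocks, apply induction to each block. Otherwise, multiply $x$ by the largest factor that keeps it feasible. The value does not decrease, and Case 2 applies if a coordinate reaches its upper endpoint.

We may therefore assume that $\rho(T)=1$ and that all coordinates are still interior. Let $\psi>0$ be a Perron vector of $T$ and put $f=X^{1/2}\psi$. Then
$$(Bf)_v=f_v/x_v>z_vf_v.$$

Let $\mu$ be the smallest eigenvalue of $B$, so $0\le\mu\le\min_vB_{vv}$. Set $B'=B-\mu I$ and $z'=z-\mu\mathbf 1$. Since $z'_v\ge s_v>0$, the pair $(B',z')$ is a system. It has the same admissible sets and the same numbers $s_v$, and $B'$ is positive semidefinite and singular.

Put $p=B'f$. Then $z'_vf_v<p_v\le f_v/x_v$. Choose $\phi\ne0$ with $B'\phi=0$, and define
$$x_v(\theta)=\frac{f_v+\theta\phi_v}{p_v}.$$
At $\theta=0$, we have $x_v\le x_v(0)<1/z'_v$. While $x(\theta)$ remains in the box of $(B',z')$, the nonnegative matrix $B'X(\theta)$ satisfies
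$$B'X(\theta)p=B'(f+\theta\phi)=p.$$
Because $p>0$, its spectral radius is $1$. Thus $x(\theta)$ is feasible.

The value is affine in $\theta$. Move in a direction in which it does not decrease until a coordinate reaches an endpoint. Case 1 or Case 2 now applies to $(B',z')$. ∎

**Lemma 3.** *In any system, if $x$ is strictly feasible and $\widehat B\succeq0$, there is an admissible set $F$ with*
$$|F|\ge\operatorname{val}(x)+\sum_{v\in C}B_{vv}x_v-\nu.$$

*Proof.* The vector $x_U$ is feasible for $(\widehat B,z_U)$. Lemma 2 gives a set $F'\subseteq U$, admissible for that system, with
$$|F'|\ge\sum_{u\in U}(z_u-B_{uu})x_u-\nu.$$
By the Schur complement criterion, $C\cup F'$ is admissible for $(B,z)$. Adding $|C|=\sum_{v\in C}z_vx_v$ proves the bound. ∎

#### 3) Bounding the rounding loss

The matrix $\Gamma$ can have very large entries. Nevertheless, $\nu$ is small.

**Lemma 4.** *If the entries of $B$ lie in $[0,1]$ and $x$ is strictly feasible, then $\nu\le\sum_vx_v$.*

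*Proof.* We may assume that $C$ and $U$ are nonempty. Let $\|\cdot\|_{\rm F}$ denote the Frobenius norm. Set
$$Y=(I-T_C)^{-1/2}T_{CU},\qquad Q=Y^\top Y,\qquad E=YY^\top.$$
Then $Q=X_U^{1/2}B_{UC}\Gamma B_{CU}X_U^{1/2}$. Hence $Q$ is nonnegative as well as positive semidefinite, and $\operatorname{tr}Q=\operatorname{tr}E=\nu$.

The Schur complement $I-T_U-Q$ is positive definite, so $\operatorname{tr}\big(Q(I-T_U-Q)\big)\ge0$. Entrywise nonnegativity gives $\operatorname{tr}(QT_U)\ge0$. Therefore
$$\|E\|_{\rm F}^2=\operatorname{tr}Q^2\le\nu.$$
Also $\operatorname{tr}\big((I-T_C)E\big)=\|T_{CU}\|_{\rm F}^2$. It follows that
$$\nu=\|T_{CU}\|_{\rm F}^2+\operatorname{tr}(T_CE)\le\|T_{CU}\|_{\rm F}^2+\tfrac12\|T_C\|_{\rm F}^2+\tfrac12\nu.$$
Thus $\nu\le\|T\|_{\rm F}^2$. Finally, with $\xi_v=\sqrt{x_v}$,
$$\|T\|_{\rm F}^2=\sum_{u,v}B_{uv}^2x_ux_v\le\sum_{u,v}B_{uv}x_ux_v=\xi^\top T\xi\le\sum_vx_v.\qquad∎$$

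#### 4) Proofs of the guarantees

*Proof of Theorem 4.* For part 1, use the system $(A,s)$. The vector $x^0_v=1/a_v$ is feasible. Apply Lemma 1 with $w_v=s_v-1$. Lemmas 3 and 4 give an admissible $F$ with
$$|F|\ge\sum_vs_vx_v-\nu\ge w^\top x\ge\sum_v\frac{s_v-1}{a_v}-\varepsilon.$$

For part 2, take $B=A+I$ and $z_v=k+1$. Admissibility means $A_F\prec kI$, and $x^0_v=1/(a_v+1)$ is feasible. Apply Lemma 1 with $w_v=k$. Since $0\le B_{uv}\le1$ and $\Gamma$ is nonnegative, (6) gives
$$\nu=\sum_{v\in C}\sum_{u\in U}B_{uv}(\Gamma B_{CU})_{vu}x_u\le\sum_{v\in C}(\Gamma B_{CU}x_U)_v\le\sum_{v\in C}x_v.$$
Here $B_{vv}=1$, so Lemma 3 yields
$$|F|\ge k\sum_vx_v\ge\sum_v\frac{k}{a_v+1}-\varepsilon.$$

In both parts, a largest admissible set satisfies the bound for every $\varepsilon>0$, and hence for $\varepsilon=0$. ∎

*Proof of Theorem 1.* Let $W=\{v:d_v>t+1\}$. Since $L\succeq0$, we have $A_W\preceq D_W$. Apply Theorem 4(1) to $A_W$ with $a_v=d_v$ and $s_v=d_v-t$. We obtain $F\subseteq W$ with
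$$L_F\succ tI,\qquad |F|\ge\sum_{v\in W}\Big(1-\frac{t+1}{d_v}\Big).$$
Take $P=V\setminus F$. ∎

*Proof of the guarantee in Theorem 2.* If $t\ge\delta$, take $P=V$. Otherwise, put $A'=\delta D^{-1/2}AD^{-1/2}$. This matrix has zero diagonal and entries in $[0,1]$, and $A'\preceq\delta I$. Theorem 4(2), with $a_v=\delta$ and $k=\delta-t$, gives
$$|F|\ge\frac{(\delta-t)N}{\delta+1},\qquad A_F\prec\Big(1-\frac t\delta\Big)D_F.$$
Hence $L_F\succ(t/\delta)D_F\succeq tI$. Take $P=V\setminus F$. ∎

### D. Algorithm and Complexity Analysis

Lemma 1 uses a global maximizer, but Theorem 1 needs only an approximate second-order condition. This gives a constructive version. We work in exact real arithmetic and count an eigendecomposition of order at most $N$ as one operation.

**Proposition 1.** *For $0<\varepsilon\le1$, a set $P$ with $\lambda(P)>t$ and*
$$|P|\le\sum_v\min\{1,(t+1)/d_v\}+\varepsilon$$
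*can be found deterministically with a number of operations polynomial in $N/\varepsilon$.*

*Proof.* Use the system $(B,z)=(A_W,s)$ from the proof of Theorem 1, with $w_v=s_v-1$ and $x^0_v=1/d_v$. Then $0<w_v<N$. On the box, $x_v\le1$ and $w^\top x\le N$. Set
$$\eta=\frac{\varepsilon^2}{16N^2},\qquad M=\frac{N+2}{\eta},\qquad \zeta=\frac{\varepsilon}{8N},\qquad \omega=\frac{\zeta}{32N^3M^4},$$
and let $g=w^\top x-\eta\Phi$.

Start from $x=(1-\varepsilon/(4N))x^0$. There $\Phi\le4N^2/\varepsilon$, so $g\ge w^\top x^0-\varepsilon/2$. Repeatedly perform the first applicable step:

1. If a coordinate in $U$ is within $\omega$ of an endpoint, move it to that endpoint.
2. If $R_U$ has a unit eigenvector $\phi$ with eigenvalue below $-\zeta$, add $h_u=\pm\omega\phi_u/y_u$ on $U$. Choose the common sign so that $\nabla g^\top h\ge0$.

*Size of the derivatives.* Put $\Psi=1+\Phi$. We have $y=\mathbf 1+BXy$, $R=B+BJB$ and $\mathbf 1^\top Xy=\mathbf 1^\top J\mathbf 1=\Phi$. Thus every entry of $y$ and $R$ is at most $\Psi$. By (7),
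$$|\Phi'|\le\Psi^2\|h\|_1,\qquad |\Phi'''|\le6\Psi^4\|h\|_1^3.$$
Whenever $g\ge-1$, we have $\Psi\le M$. Either step stays in the box and has $\|h\|_1\le N\omega\le1/(2M)$. Since $|(1/\Psi)'|\le\|h\|_1$, the bound $\Psi\le2M$ holds throughout the step. By lower semicontinuity, strict feasibility is retained.

*Number of steps.* Step 1 shrinks $U$, so it occurs at most $N$ times. Each occurrence lowers $g$ by at most $\omega(N+4\eta M^2)\le\varepsilon/(4N)$. By Taylor's theorem, Step 2 raises $g$ by at least
$$\eta\zeta\omega^2-\eta(2M)^4(N\omega)^3=\tfrac12\eta\zeta\omega^2.$$
Inductively, $g\ge w^\top x^0-3\varepsilon/4\ge-1$ at all times. Since $g\le N$, the procedure stops after polynomially many steps.

*Rounding.* At termination, $R_U\succeq-\zeta I$. By (5),
$$X_U^{-1}-\widehat B\preceq(X_U-\zeta X_U^2)^{-1}\preceq X_U^{-1}+2\zeta I.$$
Thus $\widehat B+2\zeta I\succeq0$. Apply Lemma 2 to the system $(\widehat B+2\zeta I,\ s_U+2\zeta\mathbf 1)$ and the feasible vector with entries $x_u/(1+2\zeta x_u)$. Its value is at least $\sum_{u\in U}s_ux_u-\nu-2\zeta N$. Adding $C$ and using Lemma 4 gives an admissible $F$ with
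$$|F|\ge w^\top x-\varepsilon/4\ge w^\top x^0-\varepsilon.$$
The proof of Lemma 2 uses $O(N)$ eigendecompositions and polynomially many arithmetic operations. Take $P=V\setminus F$. ∎

## III. Extremal Networks

### A. Networks of Tightly Knit Communities

The hardest networks for a given degree sequence are, up to an additive constant, those in which nodes of equal degree form cliques.

**Lemma 5.** *Suppose that, for each $d$, the number of nodes of degree $d$ is divisible by $d+1$. Let $k\ge0$ be an integer and let*
$$c<\sum_v\min\Big\{1,\frac{k+1}{d_v+1}\Big\}.\tag{9}$$
*The disjoint union of cliques with these degrees has $\lambda^*(G,c)\le k$. If $\delta\ge2$, some connected network with these degrees has*
$$\lambda^*(G,c)\le k+\frac{2}{\max\{2,\delta+1-k\}}.$$

*Proof.* A clique $K_{d+1}$ contributes $\min\{d+1,k+1\}$ to (9). Thus, for any $c$ drivers, some clique contains at most $\min\{d,k\}$ of them.

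If $d\le k$, this clique has a free node, and (1) gives $\lambda(P)\le k$. Otherwise, choose a set $S$ of $d+1-k$ free nodes in it. Exactly $k|S|$ edges leave $S$, so the indicator of $S$ has Rayleigh quotient $k$.

For the connected version, there is nothing to do if there is only one clique. Otherwise, delete one edge $u_iv_i$ from each clique and add the edges $v_iu_{i+1}$ cyclically. The degrees are unchanged, and the network is connected because $\delta\ge2$. At most two additional edges leave $S$, and $|S|\ge\max\{2,\delta+1-k\}$. ∎

Taking $k=t$ and all degrees equal to $\delta$ completes the proof of Theorem 2.

### B. The Range of the Optimum

*Proof of Theorem 3.* For part 1, the upper bound is (1). If $\tau\ge1$, apply Theorem 1 with $t=\tau-1$ and enlarge the resulting set to size $c$. If $\tau<1$, the lower bound is trivial.

For part 2, fix $P$, let $\ell$ be the root of (2), and put $m=\min_Fd_v$. Since $1\le d_v/(d_v-\ell)\le m/(m-\ell)$ on $F$,
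$$\ell\le\frac{\operatorname{vol}(P)}{|F|}\le\frac{\ell m}{m-\ell}.$$
The first inequality and $\ell<m$ give $\ell\le\sigma(P)$. The second gives
$$\frac1\ell\le\frac1m+\frac{|F|}{\operatorname{vol}(P)}\le\frac2{\sigma(P)}.$$
Now maximize over $P$.

For part 3, the invariance of $\tau$ follows from (3). For any $b>0$, the inequality $\sigma\ge b$ is equivalent to two conditions:

- At most $c$ nodes have degree below $b$.
- These nodes, completed to a set of size $c$ with the highest remaining degrees, have volume at least $b(N-c)$.

Both conditions are invariant under replication, so $\sigma$ is invariant too. Now let $r>\operatorname{vol}(V)$ be divisible by every $d_v+1$.

*The worst wiring.* Put $k=\lceil\tau\rceil$. For every degree $d$,
$$\min\Big\{1,\frac{k+1}{d+1}\Big\}\ge\min\Big\{1,\frac\tau d\Big\},$$
and the inequality is strict when $d>\tau$. Since $\tau<\max_vd_v$, the replicated sequence and budget satisfy (9). Lemma 5 supplies both networks with small optimum.

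*The best wiring.* Put $k=\lfloor\sigma\rfloor$, and choose $P$ attaining $\sigma$ for the original sequence. Give each node $d_v$ half-edges. Match $k$ half-edges of every free node to distinct half-edges of pinned nodes. This is possible because $\min_Fd_v\ge k$ and $\operatorname{vol}(P)\ge k|F|$. Pair the remaining half-edges arbitrarily.

Orient the edges of this multigraph and number them $1,\dots,\operatorname{vol}(V)/2$. On $V\times\mathbb Z_r$, replace edge number $j$, directed from $u$ to $v$, by the $r$ edges
$$\{(u,i),(v,i+j)\},\qquad i\in\mathbb Z_r.$$
The residues $\pm j$ are distinct and nonzero, so the resulting graph is simple. It has the replicated degrees. When $P\times\mathbb Z_r$ is pinned, every free node has at least $k$ pinned neighbors. By (1), $\lambda^*\ge k$. ∎

### C. Comparison With the Annealed Prediction

#### 1) Regular networks

For a $d$-regular network, (2) and (3) give $\lambda_{\rm ann}=\tau=cd/N$. Theorem 2, applied with $t=c(d+1)/N-1$ when this is nonnegative, gives
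$$\lambda^*(G,c)>\lambda_{\rm ann}-\Big(1-\frac cN\Big).\tag{10}$$
For smaller budgets, (10) is trivial. Hence clustering and community structure cost less than one unit relative to the annealed value.

To see sharpness, take disjoint cliques, an integer $0\le k<d$, and $c=(k+1)N/(d+1)-1$. Lemma 5 gives $\lambda^*\le k$. The right side of (10) equals $k-(d+1)/N$, which tends to $k$ as $N\to\infty$.

#### 2) Networks with hubs

Let $q\ge2$ be an integer and $m=(q+1)(q^2+1)$. Take $m$ nodes of degree $q^2$, take $qm$ nodes of degree $q$, and set $c=m$.

Pinning the hubs in (2) gives $\lambda_{\rm ann}\ge q/2$, whereas $\tau=q^2/(q^2+1)<1$. Lemma 5 with $k=1$ gives a connected network with these degrees and $\lambda^*\le1+2/q$. The annealed optimum therefore exceeds the true optimum by a factor of at least $q/4$.

## IV. Discussion

The two ends of the range in Theorem 3 depend on different parts of the degree distribution. The proof shows that $\sigma$ is attained by whole low-degree layers together with the largest hubs, which is the form proposed in [7]. These sets, and the annealed optimum, describe favorable wirings.

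The guaranteed performance depends on reciprocal degrees. If $\tau\le\delta$, then $\tau$ is the pinned fraction times the harmonic mean of the degrees. Raising the smallest degrees therefore improves the guarantee, in line with the benefit of low-degree saturation observed in [7]. A hub of degree $d$ contributes at most $(t+1)/d$ to the bound in Theorem 1, so enlarging it further has little effect. Any larger benefit from hubs depends on how they are attached.

The degrees determine a sufficient number of drivers, but the drivers themselves must be selected using the wiring. For example, a set fixed in advance that leaves $d+1$ nodes free misses an entire clique in some labeling of a disjoint union of copies of $K_{d+1}$.

Theorem 4 allows entries in $[0,1]$. The guarantees in Theorems 1 and 2 therefore hold unchanged for undirected networks with edge weights at most one, when $d_v$ denotes the weighted degree.

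## V. Conclusion and Future Work

We have shown that $\sum_v\min\{1,(t+1)/d_v\}$ drivers suffice to exceed a threshold $t$ on every undirected network without isolated nodes. At integer thresholds below $\delta$, the worst-case driver fraction for minimum degree $\delta$ is exactly $(t+1)/(\delta+1)$. The extremal networks show that, for suitably replicated degree sequences, no eigenvalue guarantee based on degrees alone can improve on ours by two or more.

Three questions remain open. We do not know whether $d_v$ can be replaced by $d_v+1$ in Theorem 1 for all irregular networks. We have not determined the exact worst-case driver fraction at noninteger thresholds. Finally, Proposition 1 covers only Theorem 1, uses exact real arithmetic and has a large exponent, so a fast and numerically stable procedure is still needed.
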